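# Biased Compression on Convex Losses: A Classification and a Sharp Limit on Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training saves communication by compressing gradients, with or without bias. Compagnoni et al. (2025a) showed, using SDE models, that unbiased and sign compression drive the gradient to zero under the same condition on the learning rate. Every schedule $\eta_k\propto k^{-a}$ with $0<a\le1$ meets it. We determine how far this guarantee extends from the gradient to the loss.

Consider a memoryless compressor in dimension at least three whose mean is not of the form $e^{-u^\top Wu}Gu$. For almost every Gaussian noise covariance under which it is locally a descent method, we construct a smooth convex loss whose value along the iterates tends to infinity almost surely for every $0<a<1/4$. For sign, Top-$k$, low-rank, rounding, clipping and normalization, the worst-case loss is exactly $k^{1-4a+o(1)}$ when $0<a<1/3$, whereas unbiased compression achieves $k^{-a+o(1)}$. For Distributed SignSGD the same exponent holds under Student's t noise with any tail index and any scales.

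## 1 Introduction

When $N$ agents train a model together, sending gradients to the server can cost more than computing them. The agents therefore apply independent copies $\mathcal C_i$ of a compressor $\mathcal C$:

$$x_{k+1}=x_k-\frac{\eta_k}{N}\sum_{i=1}^N\mathcal C_i\big(\nabla f(x_k)+Z_{k,i}\big),\tag{1}$$

where $Z_{k,i}$ is the gradient noise. Rand-$k$ and stochastic quantization are *unbiased*. Sign, Top-$k$ and low-rank approximation are *biased*.

Compagnoni et al. (2025a) asked what separates the two families. They compared unbiased Distributed Compressed SGD (DCSGD) with Distributed SignSGD (DSignSGD) and found the latter much more tolerant of large and heavy-tailed noise. With respect to schedules, however, the two methods look alike. Apart from a stability bound, their Theorems 3.8 and 3.13 obtain vanishing gradients from the same condition, whose discrete form is

$$\sum_{j\le k}\eta_j\to\infty,\qquad \frac{\sum_{j\le k}\eta_j^2}{\sum_{j\le k}\eta_j}\to0.\tag{2}$$

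We ask whether (2) also controls the loss in the most favorable setting: a smooth convex function with a minimizer, shared by all agents, and i.i.d. Gaussian noise. For nearly every biased compressor, it does not.

The cause is a ratchet effect. In a valley whose walls have different curvatures, the gradient fluctuates with size $\sqrt\eta$ and is skewed, although the noise is symmetric. A cubic term in the mean update converts this skew into a force of size $\eta^{3/2}$ along the valley. We show that, outside one explicit family, no compressor avoids such a term.

**Contributions.**

1. We classify the compressors that avoid the cubic term. Their means are exactly the linear maps multiplied by a Gaussian factor (Theorem 3.4).
2. For the other compressors, we construct a single convex loss on which the method diverges almost surely, from every starting point and for every $0<a<1/4$ (Theorem 3.2).
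3. We prove a matching last-iterate upper bound for a class containing the standard compressors (Theorem 3.3). In this class the exponent $1-4a$ is the same for all compressors with nonlinear mean.
4. We obtain this exponent for DSignSGD, with averaging or majority vote, under Student's t noise (Corollary 3.7).

All results concern the discrete algorithms.

## 2 Related work

**Guarantees under symmetric noise.** Symmetric noise is the standard setting in which sign methods converge without large batches. Bounds on the gradient are given by Bernstein et al. (2019), Safaryan and Richtárik (2021) and Kornilov et al. (2025). Condition (2) is carried over to $(L_0,L_1)$-smooth losses by Compagnoni et al. (2025b); see also Compagnoni (2026, Theorem G.14). Jakovetić et al. (2023) treat general nonlinearities on strongly convex losses. Precise loss curves for SignSGD are known in linear regression (Xiao et al., 2024; Kim et al., 2026), where the loss is quadratic and has no asymmetric valley.

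**Failures of biased compression.** The closest counterexamples are those of Karimireddy et al. (2019) for SignSGD. They use skewed noise, a nonsmooth loss, or stochastic gradients with a fixed sign pattern, and they list smooth losses with Gaussian noise as a benign case. Beznosikov et al. (2023) make Top-1 diverge using different local losses. Singh et al. (2026) compute constant-step loss floors, and Tao et al. (2026) give lower bounds for finding stationary points. These works concern particular compressors, and none gives a diverging loss in our setting.

**Techniques.** Rectification of fluctuations is the principle of Brownian motors (Reimann, 2002). Correcting a test function through a Poisson equation is classical in stochastic approximation (Benveniste et al., 1990). Our upper bound uses the dual-space view of nonlinear gradient steps (Maddison et al., 2021) and level-set truncation in the manner of De Giorgi and Stampacchia. Last-iterate rates for unbiased SGD are known (Liu and Zhou, 2024), and we include that case only for comparison.

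## 3 Formal Statements & Insights

We first treat general update rules and then specialize to compressors. Proofs are in the appendix.

**Assumptions and Notation.** Let $\mathcal F$ be the set of convex functions on $\mathbb R^d$ that have a Lipschitz gradient and attain their minimum. Write $S_k=f(x_k)-\min f$. We study

$$x_{k+1}=x_k-\eta_kM_k,\qquad \eta_k=\eta_1k^{-a},$$

where $x_1$ is deterministic and, given the past, $M_k$ has the law of a random vector $M(g)$ at $g=\nabla f(x_k)$. The *response* is $\psi(g)=\mathbb EM(g)$.

The Euclidean norm is $\|\cdot\|$, and $\mathbb E_k$ is expectation given $x_1,\dots,x_k$. Constants $c,C>0$ may change between lines and never depend on $k$.

**Definition 3.1.** The update $M$ is *regular* if the following hold for $\|g\|\le1$:

- $\psi$ is odd and $C^4$, and $A=D\psi(0)$ satisfies $\langle u,Au\rangle>0$ for all $u\ne0$;
- $\mathbb E[M(g)M(g)^\top]$ is Lipschitz in $g$ and positive definite at $0$;
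- each moment of $\|M(g)\|$ is bounded.

We then write $\psi(g)=Ag+T(g)+O(\|g\|^4)$, with $T$ a homogeneous cubic. A regular update *bends* if $T(w)$ is not a multiple of $Aw$ for some $w$. It is of *gradient type* if $\psi=\nabla\Psi$ on $\mathbb R^d$ for a convex $\Psi$ with $\Psi(0)=0$, and $\|M(g)\|_{L^q}^2\le C_q(1+\Psi(g))$ for all $g$ and all finite $q$.

### 3.1 General update rules

**Theorem 3.2 (Lower bound).** *Let $d\ge3$, and let $M$ be regular and bend. There is a Lipschitz $f\in\mathcal F$ such that, for all $a\in(0,1/3)$, $\eta_1>0$ and $x_1$,*

$$\liminf_{k\to\infty}\ \frac{S_k\log^2k}{k^{1-4a}}>0\quad\text{almost surely}.\tag{3}$$

*For the same $f$ and every sufficiently small constant learning rate, $\liminf_k S_k/k>0$ almost surely.*

**Theorem 3.3 (Upper bound).** *Let $M$ be of gradient type, $f\in\mathcal F$ and $a\in(0,1)$. For every $\delta>0$, almost surely,*

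$$\|\nabla f(x_k)\|^2=O\big(k^{\delta}(k^{a-1}+k^{-a})\big),\qquad S_k=O\big(k^{\delta}(k^{a-1}+k^{-a}+k^{1-4a})\big).$$

*The bound on $S_k$ also holds in expectation. If $\psi$ is linear, the term $k^{1-4a}$ is absent.*

**Observations on the bounds:**

1. When both theorems apply and $0<a<1/4$, **the gradient tends to zero while the loss tends to infinity** along the same trajectory.
2. The exponent has a simple reading. A force $\eta^{3/2}$ acting for time $k\eta$ moves the iterate a distance $k\eta^{5/2}$ up a slope of size $\eta^{3/2}$. The height reached is $k\eta^4$.

### 3.2 Distributed Compressed SGD

A *compressor* is a measurable, possibly random map $\mathcal C:\mathbb R^d\to\mathbb R^d$ with $\|\mathcal C(u)\|\le C(1+\|u\|)$. Its mean is $\bar{\mathcal C}(u)=\mathbb E\,\mathcal C(u)$.

Let the noise in (1) be i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, where the batch size is absorbed into $\Sigma$. The response is $\psi_\Sigma(g)=\mathbb E\,\bar{\mathcal C}(g+Z)$. Let $\mathcal U$ be the open set of covariances for which $\langle u,D\psi_\Sigma(0)u\rangle>0$ for all $u\neq0$. For these covariances, (1) is locally a descent method.

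**Theorem 3.4 (Classification).** *Let $d\ge3$ and let $\mathcal C$ be any compressor. At least one of the following holds.*

1. *There are matrices $G$ and $W\succeq0$ such that $\bar{\mathcal C}(u)=e^{-u^\top Wu}Gu$ for almost every $u$.*
2. *For almost every $\Sigma\in\mathcal U$ and every $N$, iteration (1) satisfies the conclusions of Theorem 3.2.*

We say that $\mathcal C$ *has a potential* if $\bar{\mathcal C}=\nabla\Phi$ almost everywhere for an even, convex, coercive $\Phi$ with $\Phi(0)=0$, and $\|\mathcal C(u)\|^2\le C(1+\Phi(u))$. The standard compressors have one.

| Compressor | Potential $\Phi(u)$ |
|---|---|
| Unbiased | $\frac12\lVert u\rVert^2$ |
| Sign, normalization, matrix sign | $\ell_1$, $\ell_2$, nuclear norm |
| Top-$k$, best rank-$r$ approximation | $\frac12\lVert\mathcal C(u)\rVert^2$ |
| Norm clipping | Huber function of $\lVert u\rVert$ |
| Coordinatewise clipping or rounding $c(\cdot)$ | $\sum_j\int_0^{u_j}c$ |

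**Corollary 3.5.** *Let $d\ge3$ and let $\mathcal C$ have a potential.*

1. *If $\bar{\mathcal C}$ is linear almost everywhere, then $S_k\le k^{-\min(a,1-a)+o(1)}$ almost surely, for all $\Sigma$, $N$, $f\in\mathcal F$ and $a\in(0,1)$.*
2. *Otherwise, fix any $N$ and any $\Sigma$ outside a null set. For $a\in(0,1/3)$, every $f\in\mathcal F$ has $S_k\le k^{1-4a+o(1)}$ almost surely. A single $f$ attains equality for all such $a$.*

Both exceptions in Theorem 3.4, the Gaussian factor and the null set, are needed.

**Proposition 3.6.** *Suppose that $\mathcal C(u)=e^{-\|u\|^2/2}u$ and $\Sigma$ is arbitrary, or that $\mathcal C(u)=u/\|u\|$ and $\Sigma=\sigma^2I$. If $\eta_k\to0$ and $\sum_k\eta_k=\infty$, then $\liminf_kS_k=0$ almost surely for every $f\in\mathcal F$.*

**Observations on the classification:**

1. Among compressors with a potential, convergence for all convex losses, Gaussian noises and $a\in(0,1)$ is **equivalent to unbiasedness up to a fixed matrix**.
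2. Compagnoni et al. (2025a) suggest applying Top-$k$ to the normalized gradient. This map is not of the form in case 1 of Theorem 3.4. By symmetry, $D\psi_{\sigma^2I}(0)$ is a positive multiple of $I$, so case 2 applies to almost every covariance near $\sigma^2I$.

### 3.3 Distributed SignSGD

We now take the noise model of Compagnoni et al. (2025a). The noise of agent $i$ is $\sqrt{\Sigma_i/B}$ times a $t_\nu(0,I_d)$ vector, where $\Sigma_i=\operatorname{diag}(\sigma_{1,i}^2,\dots,\sigma_{d,i}^2)\succ0$ and $B$ is the batch size. The value $\nu=\infty$ gives Gaussian noise.

**Corollary 3.7.** *For all $d\ge3$, $\nu\in(0,\infty]$, $N$, $B$ and $\Sigma_i$, DSignSGD satisfies the conclusions of Theorems 3.2 and 3.3. So does its majority-vote variant when $N$ is odd and the $\Sigma_i$ are equal.*

**Observations:**

1. There is no exceptional set here. Adding agents or enlarging the batch does not move the threshold $1/4$.
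2. The gradient of our loss can be made uniformly small, so the whole run lies in Phase 3 of Compagnoni et al. Their Phase 3 drift replaces $\psi(g)$ by $Ag$, which removes the term responsible for divergence.

## 4 The Price of Noise Resilience

The simplest protection against heavy tails is a bounded message. A bounded compressor with a potential cannot have a linear mean, so it falls under case 2 of Corollary 3.5. Within this class, no design combines the bounded messages of DSignSGD with the freedom of schedule enjoyed by DCSGD.

The table gives the worst-case loss up to factors $k^{o(1)}$.

| Schedule | Unbiased | DSignSGD, or case 2 of Corollary 3.5 |
|---|---|---|
| $0<a<1/4$ | at most $k^{-a}$ | exactly $k^{1-4a}$, diverging |
| $1/4<a<1/3$ | at most $k^{-a}$ | exactly $k^{1-4a}$, converging more slowly |
| $1/3\le a<1$ | at most $k^{-\min(a,1-a)}$ | the same bound |

The common choice $a=1/2$ is therefore safe. The cost falls on constant and slowly decaying schedules.

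## 5 Conclusions

Condition (2) controls the gradient, but under biased compression it need not control even a convex loss. For the standard biased compressors, divergence occurs below $a=1/4$ and the unbiased rate is recovered from $a=1/3$. These thresholds do not depend on which of them is used.

**Future work.** We do not treat methods with memory, such as momentum, Adam or error feedback. Dimension two and convergence at exactly $a=1/4$ remain open. Our hard loss has a discontinuous Hessian and an unbounded set of minimizers, and the exponent may change under more smoothness. We have not measured the effect in neural networks.

## Appendix A. Technical Results

Let $b_k$ be a finite sum of powers of $k$ with positive coefficients. Write $X_k\prec b_k$ if $\|X_k\|_{L^q}\le C_{q,\delta}k^\delta b_k$ for all finite $q$ and all $\delta>0$. By Markov's inequality and Borel–Cantelli, this implies $X_k=O(k^\delta b_k)$ almost surely for every $\delta>0$.

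**Lemma A.1.** *Let $0\le a<1/2$. If the increments of a martingale $m_k$, started at $0$, have $L^q$ norm at most $C_q\eta_k$ for every $q$, then $\max_{j\le k}|m_j|=O(k^{1/2-a+\delta})$ almost surely for every $\delta>0$.*

*Proof.* Burkholder's and Minkowski's inequalities give $\|m_k\|_{L^q}^2\le C_q\sum_{j\le k}\eta_j^2$ for $q\geq2$. Hence $m_k\prec k^{1/2-a}$. ∎

**Lemma A.2 (Level sets).** *Let $F$ and $D_t$, $t\ge0$, be nonnegative functions with $D_t\le D_0$ and $D_t=0$ on $\{F\le t\}$. Let $F_k=F(x_k)$ have all moments. Suppose that $R_k\ge0$ satisfies $F_{k+1}\le C(F_k+R_k)$ and, for all $t$,*

$$\mathbb E_kD_t(x_{k+1})\le D_t(x_k)-\eta_k(F_k-t)_++\eta_k\mathbb E_k\big[R_k\mathbf 1\{t<\max(F_k,F_{k+1})\}\big].\tag{4}$$

*If $R_k+D_0(x_k)/(k\eta_k)\prec b_k$, then $F_k\prec b_k$.*

*Proof.* Fix $q\ge2$ and put

$$V_k=\int_0^\infty q(q-1)t^{q-2}D_t(x_k)\,dt\le qF_k^{q-1}D_0(x_k).$$

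Integrate (4) against the same weight. The second term on the right becomes $-\eta_kF_k^q$. The third becomes $q\eta_k\mathbb E_k[R_k\max(F_k,F_{k+1})^{q-1}]$. By Young's inequality,

$$\mathbb EV_{k+1}\le\mathbb EV_k-\tfrac12\eta_k\mathbb EF_k^q+C\eta_k\mathbb ER_k^q.$$

Multiply by $k^m$, use $k^m-(k-1)^m\le mk^{m-1}$, and apply Young's inequality to the bound on $V_k$:

$$k^m\mathbb EV_{k+1}-(k-1)^m\mathbb EV_k\le k^m\eta_k\Big(-\tfrac14\mathbb EF_k^q+C\,\mathbb E\Big(R_k+\frac{D_0(x_k)}{k\eta_k}\Big)^q\Big).$$

Choose $m\geq1$ so that $k^m\eta_kb_k^q$ is increasing, and sum over $k\le K$. This gives $\mathbb EF_K^q\le CK^{1+\delta q}b_K^q$. Since $q$ is arbitrary and $L^q$ norms increase with $q$, the claim follows. ∎

## Appendix B. The Lower Bound

This section proves Theorem 3.2.

### B.1 The loss

Take a unit vector $w$ such that $T(w)$ is not a multiple of $Aw$. Set

$$\ell=\langle w,Aw\rangle>0,\qquad \varsigma=\mathbb E\langle w,M(0)\rangle^2>0.$$

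Since $d\ge3$, there are vectors $v$ and $n\ne0$ with

$$\langle v,Aw\rangle=\langle n,Aw\rangle=\langle n,T(w)\rangle=0,\qquad\langle v,T(w)\rangle=-1.$$

Subtracting a large multiple of $n$ from $v$ preserves these relations and ensures $\langle n,Av\rangle<0$. As $\langle n,An\rangle>0$, we can then fix $\Lambda\ge1$ such that

$$-\langle v+\Lambda n,\,A(pv-qn)\rangle\ge p+q\qquad\text{for all }p,q\ge0.\tag{5}$$

Write $y=\langle w,x\rangle$, $z=\langle v,x\rangle$ and $\zeta=\langle n,x\rangle$. For a small $\varepsilon>0$, define

$$\kappa(u)=u+u_+,\qquad\theta(y)=\varepsilon\tanh(y/\varepsilon),\qquad\omega(p)=\frac p{\log(e/p)},\quad\omega(0)=0.$$

The function $\omega$ is convex on $[0,1]$, because its derivative $\log^{-1}(e/p)+\log^{-2}(e/p)$ increases. Hence $P=\{(p,q):0\le p\le1,\ \omega(p)\le q\le1\}$ is compact and convex. Our loss is

$$f(x)=\int_0^y\kappa(\theta(t))\,dt+\varepsilon^2\max_{(p,q)\in P}\Big\{pz-q\zeta-\frac{p^2+q^2}2\Big\}.\tag{6}$$

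Both terms are convex, nonnegative and zero at the origin. Both have Lipschitz gradients, the second because it comes from the conjugate of a strongly convex function. Thus $f\in\mathcal F$ and $\min f=0$.

With $(p,q)$ the maximizer in (6),

$$\nabla f(x)=sw+\xi,\qquad s=\kappa(\theta(y)),\qquad\xi=\varepsilon^2(pv-qn).$$

In particular $\|\nabla f\|\le C\varepsilon\le1$ everywhere.

### B.2 The one-step drift

**Lemma B.1.** *There are $\gamma>0$ and a $C^1$ function $H$, smooth away from $0$, such that*

$$\kappa^3-\ell\kappa H+\tfrac\varsigma2H'=\gamma(1+|u|)^3,\qquad|H^{(i)}(u)|\le C(1+|u|)^{2-i}\quad(i=0,1,2).$$

*Proof.* Let $\alpha=\ell/\varsigma$ and $U(u)=2\alpha\int_0^u\kappa$. Thus $U=2\alpha u^2$ for $u\ge0$ and $U=\alpha u^2$ for $u\le0$. Direct integration gives

$$\int\kappa^3e^{-U}=\frac1{\alpha^2}-\frac1{2\alpha^2}>0.$$

So for some $\gamma>0$, the function $\Gamma=\kappa^3-\gamma(1+|u|)^3$ satisfies $\int\Gamma e^{-U}=0$. Define

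$$H(u)=\frac2\varsigma e^{U(u)}\int_u^\infty\Gamma e^{-U}=-\frac2\varsigma e^{U(u)}\int_{-\infty}^u\Gamma e^{-U}.$$

Differentiation gives the equation. On $[0,\infty)$, $\Gamma$ is a polynomial of degree at most three, and

$$H(u)=\frac2\varsigma\int_0^\infty\Gamma(u+t)e^{-4\alpha ut-2\alpha t^2}dt.$$

Differentiate under the integral and use $\int_0^\infty t^je^{-4\alpha ut-2\alpha t^2}dt\le C_j(1+u)^{-j-1}$. This proves the bounds for $u\ge0$. The second formula for $H$ gives them for $u\le0$ in the same way. ∎

Define

$$h_\eta(y)=\int_0^y\eta H\big(\theta(t)/\sqrt\eta\big)\,dt,\qquad\varrho=|\theta(y)|+\sqrt\eta.$$

**Lemma B.2.** *There is $C_0$, independent of $\varepsilon$, such that the following holds for all small $\varepsilon$. Let $\eta\le\varepsilon^3$, $\lambda\in[-1,\Lambda]$ and $V(x)=z+\lambda\zeta+h_\eta(y)$. For every $x$, the step $x'=x-\eta M(\nabla f(x))$ satisfies*

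$$\mathbb EV(x')-V(x)\ge\eta\Big(\frac\gamma2\varrho^3-\langle v+\lambda n,A\xi\rangle-C_0\|\xi\|^3\Big).$$

*Proof.* All constants in this proof are independent of $\varepsilon$. We have $|s|\le2\varrho$ and $\sqrt\eta\le\varrho\le2\varepsilon$. Since $\psi$ is odd, $D\psi(g)=A+O(\|g\|^2)$. Therefore

$$\psi(sw+\xi)=sAw+s^3T(w)+A\xi+O(\varrho^4+\varrho^2\|\xi\|+\|\xi\|^3).$$

The expected change of $z+\lambda\zeta$, divided by $\eta$, is thus $s^3-\langle v+\lambda n,A\xi\rangle$ up to the same error.

Let $Y=\langle w,M(\nabla f(x))\rangle$. Regularity gives

$$\mathbb EY=\ell s+O(\varrho^3+\|\xi\|),\qquad\mathbb EY^2=\varsigma+O(\varrho+\|\xi\|),\qquad\mathbb E|Y|^3\le C.$$

Lemma B.1, $|\theta'|\le1$ and $|\theta''|\le2/\varepsilon$ give $|h_\eta'|\le C\varrho^2$, $|h_\eta''|\le C\varrho$, and $|h_\eta'''|\le C$ almost everywhere. By Taylor's formula and $\eta^2\le\varrho^4$,

$$\frac{\mathbb Eh_\eta(y-\eta Y)-h_\eta(y)}\eta=-\ell sh_\eta'(y)+\frac{\varsigma\eta}2h_\eta''(y)+O(\varrho^4+\varrho^2\|\xi\|).$$

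Apply Lemma B.1 at $u=\theta(y)/\sqrt\eta$. Since $\theta'=1-\theta^2/\varepsilon^2$,

$$s^3-\ell sh_\eta'+\frac{\varsigma\eta}2h_\eta''=\gamma\varrho^3+O(\eta\varrho^3/\varepsilon^2).$$

The errors total at most $C(\varepsilon\varrho^3+\varrho^2\|\xi\|+\|\xi\|^3)$. For small $\varepsilon$, Young's inequality bounds this by $\frac\gamma2\varrho^3+C_0\|\xi\|^3$. ∎

Fix $\varepsilon$ so small that Lemma B.2 holds and, in addition,

$$C_0\|\xi\|^3\le\varepsilon^2(p+q),\qquad\qquad y\,\mathbb EY>0\ \text{ whenever }|y|\ge\varepsilon.\tag{7}$$

This is possible because $\|\xi\|\le C\varepsilon^2(p+q)$, and $|s|\ge\varepsilon\tanh1$ when $|y|\ge\varepsilon$.

### B.3 Sample paths

Let $0\le a<1/3$, with $\eta_1\le\varepsilon^3$ if $a=0$. We consider only indices with $\eta_{k-1}\le\varepsilon^3$. Fix $0<\delta<(1-3a)/2$ and put $J_k=k^{1/2-a+\delta}$. Then $J_k$ is smaller than $k^{1-5a/2}$ by a positive power of $k$. Set

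$$V_k^\lambda=z_k+\lambda\zeta_k+h_{\eta_{k-1}}(y_k),\qquad\varrho_k=|\theta(y_k)|+\sqrt{\eta_k}.$$

Since $|h_\eta'|\le C$, Lemma A.1 applies to the martingale parts of $y_k$, $z_k$, $\zeta_k$ and $h_{\eta_{k-1}}(y_k)$. We work on the almost sure event that all four are $O(J_k)$. Single increments of $y_k,z_k,\zeta_k$ are then also $O(J_k)$. Implied constants may be random, but they do not depend on $k$ or $\lambda$.

**Step 1: the iterate stays near the valley.** By (7), the predictable increments of $y$ are negative while $y>\varepsilon$. Summing from the last time at which $y\le\varepsilon$, or from the start, gives $y_k\le O(J_k)$. The other side is symmetric. Hence

$$|y_k|=O(J_k),\qquad V_k^\lambda=z_k+\lambda\zeta_k+O(J_k).\tag{8}$$

**Step 2: the change of learning rate is negligible.** Lemma B.1 gives $|\partial_\eta h_\eta(y)|\le C|y|\varrho^2/\eta$. Also $|y|\le|\theta(y)|(1+|y|/\varepsilon)$, because $\tanh t\ge t/(1+t)$ for $t\geq0$. Since $J_k=o(k\eta_k)$,

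$$|h_{\eta_k}(y_k)-h_{\eta_{k-1}}(y_k)|\le\frac Ck\varrho_k^3(1+|y_k|/\varepsilon)=o(\eta_k\varrho_k^3).$$

By Lemma B.2, for all large $k$ and all $\lambda\in[-1,\Lambda]$,

$$\mathbb E_kV^\lambda_{k+1}-V_k^\lambda\ge\eta_k\Big(\frac\gamma4\eta_k^{3/2}-\langle v+\lambda n,A\xi_k\rangle-C_0\|\xi_k\|^3\Big).\tag{9}$$

**Step 3: the iterate travels far.** For $\lambda=\Lambda$, (5) and (7) bound the right side of (9) below by $\frac\gamma4\eta_k^{5/2}$. Sum and use (8). There is a random $k_1$ such that, for $k\ge k_1$, (9) holds and

$$z_k+\Lambda\zeta_k\ge ck^{1-5a/2}>0.\tag{10}$$

**Step 4: it travels in an uphill direction.** Fix $K\ge k_1$ and set

$$t=c_1\eta_K^{3/2},\qquad m=\log(e/t),\qquad\lambda=-1/m.$$

Choose the constant $c_1$ so small that $t\le1$ and that the right side of (9) is nonnegative whenever $k\le K$ and $p_k,q_k\le t$.

Suppose that $k_1\le k\le K$ and $z_k-\zeta_k/m<0$. Comparison with (10) shows that $\zeta_k>0$, so the maximizer in (6) has $q_k=\omega(p_k)\le p_k$. The maximum is nonnegative, so $p_kz_k\ge\omega(p_k)\zeta_k$. If $p_k>0$, then

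$$\frac1{\log(e/p_k)}\le\frac{z_k}{\zeta_k}<\frac1m,$$

and hence $p_k<t$. Thus $V^\lambda$ has a nonnegative predictable increment at every such $k$.

Let $j$ be the last index in $[k_1,K]$ with $z_j-\zeta_j/m\ge0$, or $j=k_1$ if there is none. If $j<K$, then $z_{j+1}-\zeta_{j+1}/m\ge-O(J_K)$, and we sum the increments of $V^\lambda$ from $j+1$ to $K$. In either case,

$$z_K-\zeta_K/m\ge-O(J_K).\tag{11}$$

**Step 5: the loss is large.** With $\tau=1/((m+1)(\Lambda m+1))$,

$$z_K-\frac{\zeta_K}{m+1}=\tau(z_K+\Lambda\zeta_K)+(1-\tau)\Big(z_K-\frac{\zeta_K}m\Big)\ge\frac{cK^{1-5a/2}}{m^2}$$

for large $K$, by (10), (11) and $m=O(\log K)$. Evaluate the maximand in (6) at $p=t/e$ and $q=\omega(p)=p/(m+1)$. This gives

$$S_K\ge\frac{\varepsilon^2t}e\Big(z_K-\frac{\zeta_K}{m+1}-1\Big)\ge\frac{cK^{1-4a}}{m^2}.$$

This proves (3). For $a=0$, $m$ is constant and $S_K\ge cK$. ∎

## Appendix C. The Upper Bound

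This section proves Theorem 3.3. Here $A=\nabla^2\Psi(0)$ is symmetric and positive definite. The substitution $x=A^{1/2}\tilde x$ replaces $\Psi$ by $\Psi(A^{-1/2}\,\cdot)$, so we may assume $A=I$. We also assume $f(0)=\min f=0$. Let $L$ be the Lipschitz constant of $\nabla f$, and put $r(g)=\psi(g)-g$.

Convexity gives $\Psi(g)\ge c\min(\|g\|^2,\|g\|)$. We also have $\|\psi\|^2\le C\Psi$, by the expansion near $0$ and by the moment bound elsewhere. Hence $\sqrt\Psi$ is Lipschitz. So is $\sqrt f$, because $\|\nabla f\|^2\le2Lf$. Consequently

$$\Psi(\nabla f)\le Cf,\qquad\|r(g)\|\le C\min(\|g\|^3,\|g\|)\le C\Psi(g)^{3/2}.\tag{12}$$

Write $g_k=\nabla f(x_k)$, $\Psi_k=\Psi(g_k)$ and $r_k=r(g_k)$. Each $x_k$ has all moments, since $\|M(g)\|_{L^q}\le C_q(1+\|g\|)$.

**Step 1: a crude bound on the loss.** For $q\ge2$, the second directional derivatives of $f^q$ are at most $Cf^{q-1}$. Hence

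$$S_{k+1}^q\le S_k^q-q\eta_kS_k^{q-1}\langle g_k,M_k\rangle+C\eta_k^2\|M_k\|^2\big(S_k+\eta_k^2\|M_k\|^2\big)^{q-1}.$$

Using $\langle g,\psi(g)\rangle\ge\Psi(g)$, the moment bound and (12),

$$\mathbb E_kS_{k+1}^q\le S_k^q-(q\eta_k-C\eta_k^2)S_k^{q-1}\Psi_k+C\eta_k^2(1+S_k^{q-1}).$$

For large $k$, the numbers $u_k=1+\mathbb ES_k^q$ therefore satisfy $u_{k+1}\le u_k+C\eta_k^2u_k^{1-1/q}$. Thus $u_{k+1}^{1/q}\le u_k^{1/q}+C\eta_k^2$, and $S_k\prec1+k\eta_k^2$.

**Step 2: the gradient.** Let $f^*$ be the convex conjugate of $f$. Take $F=\Psi\circ\nabla f$ and

$$D_t(x)=\min_{\Psi(p)\le t}\{f(x)+f^*(p)-\langle p,x\rangle\}.$$

The minimum is attained because the constraint set is compact. By Fenchel's inequality and its equality case, $0\le D_t\le D_0=f$ and $D_t=0$ on $\{F\le t\}$.

Let $p$ be a minimizer at $x_k$, with $p=g_k$ if $\Psi_k\le t$. Using the same $p$ at $x_{k+1}$ gives

$$D_t(x_{k+1})\le D_t(x_k)-\eta_k\langle g_k-p,M_k\rangle+\tfrac L2\eta_k^2\|M_k\|^2\mathbf 1\{t<\max(\Psi_k,\Psi_{k+1})\}.$$

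The indicator is allowed because both sides are zero when it vanishes. By convexity, $\langle g_k-p,\psi(g_k)\rangle\ge(\Psi_k-t)_+$. So (4) holds with $R_k=\frac L2\eta_k\|M_k\|^2$. Also $F_{k+1}\le C(F_k+R_k)$, since $\sqrt F$ is Lipschitz.

Put $\beta_k=\eta_k+1/(k\eta_k)$. Step 1 gives $D_0(x_k)/(k\eta_k)\prec\beta_k$. If $\Psi_k\prec b_k$, then $R_k\prec\eta_k(1+b_k)$, and Lemma A.2 improves the bound to $\Psi_k\prec\beta_k+\eta_kb_k$. Start from $b_k=k$, which is valid by Step 1 and (12), and repeat more than $1+1/a$ times. We obtain

$$\Psi_k\prec\beta_k,\qquad\|M_k\|\prec1,\qquad\|r_k\|\prec\beta_k^{3/2}.$$

The first of these gives the stated bound on the gradient.

**Step 3: the distance.** Let $q$ be even and $\mathbb E[Y\mid X]=0$. Taylor's formula and Hölder's inequality give

$$\mathbb E\|X+Y\|^q\le\mathbb E\|X\|^q+C\,\mathbb E\big[\|X\|^{q-2}\|Y\|^2+\|Y\|^q\big]\le\big(\|X\|_{L^q}^2+C'\|Y\|_{L^q}^2\big)^{q/2}.$$

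Take $X=x_k-\eta_k\psi(g_k)$ and $Y=x_{k+1}-X$. Once $\eta_k\le1/L$, we have $\|x_k-\eta_kg_k\|\le\|x_k\|$. Therefore

$$\|x_{k+1}\|_{L^q}^2\le\big(\|x_k\|_{L^q}+\eta_k\|r_k\|_{L^q}\big)^2+C\eta_k^2\|M_k\|_{L^q}^2.$$

By induction,

$$\|x_k\|_{L^q}\le C+\sum_{j<k}\eta_j\|r_j\|_{L^q}+C\Big(\sum_{j<k}\eta_j^2\|M_j\|_{L^q}^2\Big)^{1/2}.$$

Since $a<1$, the series $\sum_j\eta_j(j\eta_j)^{-3/2}$ converges. Hence

$$\|x_k\|\prec\rho_k:=1+\sqrt k\,\eta_k+k\eta_k^{5/2}.$$

**Step 4: the loss.** Take $F=f$ and $D_t(x)=\frac12\operatorname{dist}(x,\{f\le t\})^2$, so that $D_0(x)\le\frac12\|x\|^2$. Let $\pi$ be the projection of $x_k$ onto $\{f\le t\}$. Then $\|x_k-\pi\|\le\|x_k\|$, and convexity gives

$$\langle x_k-\pi,\psi(g_k)\rangle\ge(S_k-t)_+-\|x_k\|\|r_k\|\mathbf 1\{t<S_k\}.$$

Expanding $D_t(x_{k+1})\le\frac12\|x_{k+1}-\pi\|^2$ and inserting the indicator as in Step 2 yields (4) with

$$R_k=\|x_k\|\|r_k\|+\tfrac12\eta_k\|M_k\|^2.$$

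Again $\sqrt F$ is Lipschitz, so Lemma A.2 applies:

$$S_k\prec\frac{\rho_k^2}{k\eta_k}+\rho_k\beta_k^{3/2}+\eta_k\le\frac{2\rho_k^2}{k\eta_k}+k\eta_k\beta_k^3+\eta_k\le C\Big(\frac1{k\eta_k}+\eta_k+k\eta_k^4\Big).$$

If $\psi$ is linear, then $r_k=0$. We may take $\rho_k=1+\sqrt k\,\eta_k$ and drop the term $\rho_k\beta_k^{3/2}$, which removes $k\eta_k^4$. ∎

## Appendix D. Distributed Compressed SGD

### D.1 Proof of Theorem 3.4

Assume that $\mathcal U$ is nonempty, since case 2 is otherwise vacuous. As a Gaussian convolution of a function of linear growth, $\psi_\Sigma(g)$ is real-analytic in $(g,\Sigma)$. Let $\partial_E$ denote the derivative in $\Sigma$ along a symmetric matrix $E$. The Gaussian density gives the heat equations

$$\partial_E\psi_\Sigma=\frac12\sum_{i,j}E_{ij}\,\partial_{g_i}\partial_{g_j}\psi_\Sigma.\tag{13}$$

Thus any two derivatives in $g$ can be traded for one in $\Sigma$. We also use that an analytic function on the positive definite cone that vanishes on a set of positive measure vanishes identically.

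**Step 1: reduction to odd responses.** Suppose that $\psi_\Sigma(0)\ne0$. Take $f(x)=\varepsilon\sqrt{1+\|x\|^2}$, with $\varepsilon$ so small that $\langle\psi_\Sigma(0),\psi_\Sigma(g)\rangle\ge c$ for $\|g\|\le\varepsilon$. For $0\le a<1/3$, Lemma A.1 gives $-\langle\psi_\Sigma(0),x_k\rangle\ge ck^{1-a}$ eventually. Hence $S_k\ge ck^{1-a}$, which is stronger than required.

So either case 2 holds or $\psi_\Sigma(0)=0$ for all $\Sigma$. In the latter event, (13) shows that all derivatives of even order vanish at $g=0$. Every $\psi_\Sigma$ is then odd, which we assume from now on.

**Step 2: regularity.** For $\Sigma\in\mathcal U$, the update in (1) is regular. Its moments are locally bounded, and its second-moment matrix is smooth by Gaussian convolution. If that matrix at $g=0$ annihilated some $u\ne0$, then $\langle u,\bar{\mathcal C}\rangle=0$ almost everywhere. This would contradict $\langle u,Au\rangle>0$.

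If the update bends for almost every $\Sigma\in\mathcal U$, Theorem 3.2 gives case 2. Otherwise the $2\times2$ minors of the matrix $(Ag,\,T(g))$ vanish for all $g$ on a set of $\Sigma$ of positive measure, and hence for all $\Sigma$. We show that this forces case 1.

**Step 3: a Riccati equation.** Work near any $\Sigma$ at which $A$ is invertible. The cubic map $P=A^{-1}T$ satisfies $g_iP_j=g_jP_i$. Hence $g_1$ divides $P_1$, and

$$T(g)=(g^\top Qg)\,Ag$$

for a symmetric matrix $Q$ that depends smoothly on $\Sigma$. Comparing the terms of (13) that are linear in $g$ gives

$$\partial_EA=A\,\Omega_E,\qquad\Omega_E=\operatorname{tr}(EQ)I+2EQ.\tag{14}$$

Equality of the mixed derivatives of $A$ along $E$ and $E'$ gives

$$\Omega_{E'}\Omega_E-\Omega_E\Omega_{E'}+\partial_{E'}\Omega_E-\partial_E\Omega_{E'}=0.$$

The trace of this identity is $(d+2)\big(\operatorname{tr}(E\,\partial_{E'}Q)-\operatorname{tr}(E'\partial_EQ)\big)=0$. So the multiples of $I$ cancel, and what remains is

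$$E\,R_{E'}=E'R_E,\qquad R_E:=\partial_EQ-2QEQ.$$

Taking $E'=I$ gives $R_E=ER_I$. Each $R_E$ is symmetric, so $R_I$ commutes with every symmetric matrix. Thus $R_I=\rho I$ for a scalar $\rho$.

The identity now reads $\rho(EE'-E'E)=0$. Some symmetric matrices do not commute, so $\rho=0$. Therefore

$$\partial_EQ=2QEQ.\tag{15}$$

**Step 4: the whole response.** Put $\tilde\psi_\Sigma(g)=e^{g^\top Qg}Ag$. By (14) and (15),

$$\partial_E\tilde\psi_\Sigma=e^{g^\top Qg}\Big[\big(2g^\top QEQg+\operatorname{tr}(EQ)\big)Ag+2AEQg\Big].$$

Differentiating twice in $g$ shows that this equals $\frac12\sum_{i,j}E_{ij}\partial_{g_i}\partial_{g_j}\tilde\psi_\Sigma$. Hence $\psi_\Sigma-\tilde\psi_\Sigma$ solves (13).

This difference is odd, and its Jacobian at $g=0$ vanishes for all nearby $\Sigma$. By (13), all its derivatives of odd order vanish at $0$ as well. Analyticity gives $\psi_\Sigma=\tilde\psi_\Sigma$ whenever $A$ is invertible.

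**Step 5: removing the noise.** Fix $\Sigma_0\in\mathcal U$. The zeros of $\tau\mapsto\det D\psi_{\tau\Sigma_0}(0)$ are isolated in $(0,\infty)$, so we can choose $\tau_j\to0$ avoiding them. By Step 4,

$$\psi_{\tau_j\Sigma_0}(u)=e^{u^\top Q_ju+c_j}G_ju,\qquad\|G_j\|=1.$$

These functions converge to $\bar{\mathcal C}$ almost everywhere. Along a subsequence, $G_j\to G_\infty\ne0$.

The set where $\bar{\mathcal C}(u)\ne0$ and $G_\infty u\ne0$ has positive measure, and the polynomials $u^\top Q_ju+c_j$ converge almost everywhere on it. Finitely many points of such a set determine a quadratic polynomial, so $Q_j$ and $c_j$ converge. Thus $\bar{\mathcal C}(u)=e^{-u^\top Wu}Gu$ almost everywhere, with $G\ne0$. Linear growth forces $W\succeq0$. ∎

### D.2 Proof of Corollary 3.5

Put $\Psi(g)=\mathbb E\Phi(g+Z)-\mathbb E\Phi(Z)$. It is even and convex, and $\nabla\Psi=\psi_\Sigma$. For $u\ne0$, the number $\langle u,Au\rangle$ is the integral of the Gaussian density against the nonnegative measure $\partial_u^2\Phi$. That measure is nonzero because $\Phi$ is coercive. So every $\Sigma$ lies in $\mathcal U$, and the update is regular by Step 2 above.

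Since $\|\nabla\Phi\|^2\le C(1+\Phi)$, the function $\sqrt{1+\Phi}$ is Lipschitz. With Jensen's inequality, this gives

$$\|\mathcal C(g+Z)\|^2\le C(1+\Phi(g)+\|Z\|^2)\le C(1+\Psi(g)+\|Z\|^2).$$

The update is therefore of gradient type, and Theorem 3.3 gives both upper bounds.

Finally, $\langle u,\bar{\mathcal C}(u)\rangle\ge\Phi(u)$ almost everywhere, and $\Phi$ is coercive. This rules out case 1 of Theorem 3.4 with $W\ne0$. A nonlinear mean thus falls under case 2, which gives the matching lower bound. ∎

### D.3 Proof of Proposition 3.6

In both cases there are a symmetric $A\succ0$ and a positive function $\lambda$, bounded away from zero on compact sets, such that

$$\psi(g)=\lambda(g)Ag,\qquad\mathbb E\|M(g)\|^2\le C\lambda(g)(1+\|g\|^2).$$

In the first case, take $\lambda(g)=\mathbb Ee^{-\|g+Z\|^2/2}$ and $A=(I+\Sigma)^{-1}$. Then $\psi=-\nabla\lambda=\lambda Ag$ and $\|\mathcal C(u)\|^2\le e^{-\|u\|^2/2}$.

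In the second case, rotation invariance gives the form of $\psi$ with $A=I$. Moreover, $\|M\|\le1$ and $\lambda(g)\|g\|^2\ge\Psi(g)\ge c\min(\|g\|^2,\|g\|)$.

Let $x_*$ be a minimizer and $V_k=(x_k-x_*)^\top A^{-1}(x_k-x_*)$. Convexity and $\|g_k\|^2\le2LS_k$ give

$$\mathbb E_kV_{k+1}\le V_k-\eta_k\lambda(g_k)\big(2S_k-C\eta_k(1+S_k)\big).$$

Fix $\delta>0$ and a large $k_0$, and stop at the first $k\ge k_0$ with $S_k<\delta$. Until then, $V_k$ is a nonnegative supermartingale with expected decrease at least $\delta\eta_k\lambda(g_k)$.

On the event that the process never stops, $V_k$ is almost surely bounded and $\sum_k\eta_k\lambda(g_k)<\infty$. Boundedness keeps $\lambda(g_k)$ away from zero, which contradicts $\sum_k\eta_k=\infty$. So the process stops almost surely, for every $\delta$ and every large $k_0$. ∎

## Appendix E. Distributed SignSGD

This section proves Corollary 3.7. Let $F_\nu$ be the distribution function of Student's t, and let $\ell_\nu=2F_\nu'(0)$. The response is

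$$\psi_j(g)=\frac1N\sum_{i=1}^N\Big(2F_\nu\big(\sqrt B\,g_j/\sigma_{j,i}\big)-1\Big),\qquad2F_\nu(u)-1=\ell_\nu\Big(u-\frac{1+1/\nu}6u^3\Big)+O(u^5).$$

Hence $A=\operatorname{diag}(\alpha_j)$ and $T_j(g)=-b_jg_j^3$, with all $\alpha_j,b_j>0$. The update bends at any $w$ with $w_1w_2\ne0$ and $b_1w_1^2/\alpha_1\ne b_2w_2^2/\alpha_2$.

Moving from $g$ to $g'$ changes each sign with probability $O(\|g-g'\|)$, so the second-moment matrix is Lipschitz. At $g=0$ it equals $I/N$ by symmetry. The messages are bounded, and $\psi$ is the gradient of a convex function because each $\psi_j$ is an increasing function of $g_j$ alone. The update is therefore regular and of gradient type.

For majority vote with odd $N$, the majority of $N$ independent signs of mean $t$ has mean

$$c_N\int_0^t(1-\tau^2)^{(N-1)/2}d\tau,\qquad c_N>0.$$

This function is odd and increasing on $[-1,1]$, and its cubic coefficient is nonpositive. Composing it with $2F_\nu-1$ again gives $\alpha_j,b_j>0$. The second-moment matrix at $0$ is now $I$, and the rest of the argument is unchanged. ∎
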